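# A Quadratic Sample Lower Bound for Non-negative Least-Squares Structure Learning on Sparse Directed Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bregman method of Romain and d'Aspremont approximates an $\ell_1$-penalized least-squares fit over non-negative directed acyclic graphs, then thresholds it. We show that the exact global minimizer of this fit needs order $n^2$ samples on $n$ variables in the worst case, however the penalty and threshold are tuned. We construct Gaussian models with equal noise variances, positive weights bounded below, in-degree at most two and bounded condition number. With $n^2$ samples and probability tending to one, every minimizer at every penalty level gives weight zero to a small constant fraction of the true edges. A larger constant multiple of $n^2$ samples suffices for recovery, whereas known methods need only $O(\log n)$. The results are asymptotic and assume that acyclicity is enforced exactly.

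## 1 INTRODUCTION

A linear structural causal model on $n$ variables reads
$$x_j=\sum_i B_{ij}x_i+\xi_j,$$
where $B$ is the weighted adjacency matrix of a directed acyclic graph (DAG) and the noises $\xi_j$ are independent. Given $m$ samples $X\in\mathbb R^{m\times n}$, let
$$F_\lambda(W)=\tfrac1m\|X(I-W)\|^2+\lambda\|W\|_1 .$$
To learn a graph with positive weights, Romain and d'Aspremont (2020) apply a Bregman gradient method to
$$\min_{W\ge0}\ F_\lambda(W)+\mu\operatorname{Tr}(I+\alpha W)^n \tag{1}$$
and threshold the output. The trace term stands in for acyclicity, so the underlying problem is
$$\min\ F_\lambda(W)\quad\text{s.t. } W\ge0,\ W\text{ acyclic}. \tag{2}$$
Every acyclic global minimizer of (1) solves (2), and so does every limit point of global minimizers as $\mu\to\infty$.

Romain and d'Aspremont motivate this objective by recovery guarantees for $m\ll n$. They obtain good results with little or no $\ell_1$ penalty, and find that the non-negative version outperforms the signed one. We ask what perfect optimization would deliver. Suppose that (2) is solved exactly, and that $\lambda$ and the threshold are chosen with knowledge of the truth. How many samples are needed?

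### 1.1 Related Work

**Equal variances.** Gaussian models with equal noise variances are identifiable (Peters and Bühlmann, 2014), and the true DAG minimizes the population least-squares loss (Loh and Bühlmann, 2014). With fixed bounds on the in-degree, the covariance spectrum and the smallest weight, $O(\log n)$ samples suffice for methods that build the order node by node (Chen et al., 2019; Gao et al., 2022).

**Penalized scores.** Van de Geer and Bühlmann (2013) study the $\ell_0$ penalty, and Deng et al. (2026) a concave one. Aragam et al. (2015) give high-dimensional guarantees for a family of penalties that includes $\ell_1$. To identify the causal order, they assume that its residual variance is well separated from that of other orders. In our example the total residual variance is $n$ and the separation stays bounded.

Jin et al. (2024) show that, among DAGs representing one Gaussian law, the smallest $\ell_1$ norm can belong to a wrong graph. Our four-node cell is an example of this kind. Its additional feature is that it can be repeated inside an identifiable model at no further cost in least squares.

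**Non-negativity.** In regression, a sign constraint can replace regularization (Meinshausen, 2013; Slawski and Hein, 2013). Rey et al. (2026) study problem (2), prove that its population landscape is benign, and point to the usual tuning $\lambda\asymp\sqrt{\log n/m}$. We know of no earlier lower bound for (2) beyond the logarithmic one that applies to all estimators (Gao et al., 2022).

**Contributions.** We work with sparse, well-conditioned Gaussian models that have equal variances and positive weights bounded below. Each statement holds with probability tending to one.

- On an explicit model, for fixed $\theta>0$ and $\theta n^2\le m\le n^2$, every solution of (2) misses $\Omega(n)$ true edges, simultaneously for all $\lambda\ge0$ (Theorem 4.5). For every large $m\le n^2$, exact recovery fails on some model in the class (Corollary 4.6).
- The order $n^2$ is tight. Moreover, on the samples of Theorem 4.5, dropping the correct sign constraint and setting $\lambda=0$ gives exact recovery (Proposition 2.2).
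- If $\lambda$ exceeds a large multiple of $\max(\sqrt{\log n/m},1/n)$, then $\Omega(n)$ edges are missed for every $m\ge\log n$. When also $\lambda\le10^{-4}$, this holds for the signed NOTEARS problem of Zheng et al. (2018) too (Theorem 4.1).

Our constants are extremely small, so the theorems say nothing about experiments on a hundred nodes. They also do not cover cyclic minimizers of (1), or local minimizers.

Section 2 describes the objective order by order, Section 3 builds the example, and Section 4 proves the lower bounds. One technical estimate is proved in the supplementary material.

**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $e_j$ is a coordinate vector. Positive constants $C,c$ may change from line to line and depend at most on $\theta$. "With high probability" means with probability tending to one as $n\to\infty$.

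## 2 STRUCTURE LEARNING PROBLEM

Let $\mathcal B_n(\beta)$ be the set of acyclic $B$ with nonzero entries in $[\beta,1]$, at most two parents and two children per node, and $\|B\|_{\rm op}\le4/5$. The noise is standard Gaussian, so $X=EM$, where $M=(I-B)^{-1}$ and $E$ has i.i.d. $N(0,1)$ entries. The covariance $\Sigma=M^TM$ satisfies
$$\Sigma_{ij}\ge0,\qquad \Sigma_{ii}\ge1,\qquad \tfrac14I\preceq\Sigma\preceq25I .$$
We say that $W$ *misses* the edge $i\to j$ if $B_{ij}>0$ and $W_{ij}=0$. Thresholding cannot restore a missed edge.

Put $\Delta=E^TE/m-I$ and $\hat\Sigma=X^TX/m=M^T(I+\Delta)M$. Standard Gaussian bounds (Vershynin, 2018) give, with high probability,
$$\|\Delta\|_\infty\le C\sqrt{\log n/m}\ \text{ if }m\ge\log n,\qquad \|\Delta\|_{\rm op}\le C\sqrt{n/m}\ \text{ if }m\ge n. \tag{3}$$

**Orders.** For an order $\pi$ of the nodes, let $S_j$ be the set of predecessors of $j$. A matrix is *compatible* with $\pi$ if its $j$th column is supported on $S_j$ for each $j$. Let $s(\pi)$ be the number of true edges that point backward in $\pi$. Every compatible matrix misses these edges.

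Let the $j$th column of $B^\pi$ hold the population regression coefficients of $x_j$ on $x_{S_j}$, and let $\sigma_j^2\in[1/4,25]$ be the residual variance. The residuals are uncorrelated, so
$$M(I-B^\pi)=QD,\qquad Q\text{ orthogonal},\quad D=\operatorname{diag}(\sigma_j).$$
Taking determinants gives $\prod_j\sigma_j=1$, as in Loh and Bühlmann (2014). Put $\phi(x)=x-1-\log x$. For compatible $W$, the excess population loss is then
$$P(W):=\|M(I-W)\|^2-n=P_\pi+\|M(W-B^\pi)\|^2,\qquad P_\pi:=\sum_j\phi(\sigma_j^2).$$
Note that $\|D-I\|\le\|D^2-I\|\le C\sqrt{P_\pi}$.

Let $K=W-B^\pi$, with columns $K_j$. Then $M(I-W)=QD-MK$ and $Qe_j\perp MK_j$. If $W\ge0$ or $\lambda=0$, expanding the square gives
$$\begin{aligned}F_\lambda(W)-F_\lambda(B)={}&P_\pi+\langle Q^T\Delta Q,D^2-I\rangle+\lambda\mathbf 1^T(B^\pi-B)\mathbf 1\\&-\sum_j\Big[2\langle M^T\Delta QDe_j,K_j\rangle-K_j^T\hat\Sigma K_j-\lambda\mathbf 1^TK_j\Big].\end{aligned}\tag{4}$$

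**Lemma 2.1.** *If $W$ is compatible with $\pi$, then $\|M(W-B)\|\le\sqrt{P(W)}+10\sqrt{s(\pi)}$.*

**Proof.** With $H=W-B$ we have $P(W)=\|MH\|^2-2\operatorname{Tr}(MH)$. Delete the backward edges from $B$ to obtain $B_0$, and let $M_0=(I-B_0)^{-1}$. Since $0\le B_0\le B$, we have $\|M_0\|_{\rm op}\le5$.

The matrix $B_0$ shares a topological order with $W$, and another with $B$. Hence $\operatorname{Tr}(M_0H)=0$. Using $M-M_0=M_0(B-B_0)M$,
$$\operatorname{Tr}(MH)=\operatorname{Tr}\big(M_0(B-B_0)MH\big)\le5\sqrt{s(\pi)}\,\|MH\|.$$
Solving the quadratic inequality in $\|MH\|$ gives the claim. $\square$

**Upper bounds.** Two elementary facts serve as benchmarks.

**Proposition 2.2.** *Fix $\beta,\theta>0$, and let $B\in\mathcal B_n(\beta)$ and $\lambda=0$. With high probability, every minimizer thresholded at $\beta/2$ has the support of $B$ in each of these cases:*

*(a) problem (2), with $m\ge Cn^2/\beta^4$;*

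*(b) problem (2) without the sign constraint, with $m\ge\theta n^2$.*

**Proof.** Suppose $s(\pi)>0$, and let $j$ be the first node in $\pi$ with a parent outside $S_j$. The set $S_j$ contains all its own ancestors, so
$$\sigma_j^2=\sum_{i\notin S_j}M_{ij}^2\ge1+\beta^2,\qquad\text{and}\qquad P_\pi\ge\beta^4/4 .$$

(a) At a minimizer, (3) and (4) give
$$0\ge P_\pi-C\|\Delta\|\sqrt{P_\pi}+\tfrac12\|MK\|^2-10\|\Delta\|\|MK\|.$$
Thus $P_\pi+\|MK\|^2\le C\|\Delta\|^2\le Cn^2/m$. This forces $s(\pi)=0$, hence $B^\pi=B$, and $\|W-B\|<\beta/2$.

(b) The best loss for an order is the sum of its empirical residual variances $\hat\sigma_j^2$. Their product is always $\det\hat\Sigma$, so an optimal order minimizes $\sum_j\phi(\hat\sigma_j^2)$.

For a fixed true order, $m\hat\sigma_j^2\sim\chi^2_{m-|S_j|}$, so $\mathbb E\sum_j(\hat\sigma_j^2-1)^2\le2n/m+n^3/m^2\to0$. Every order with $s(\pi)>0$ has some $\hat\sigma_j^2\ge(1-\|\Delta\|_{\rm op})(1+\beta^2)$. So optimal orders have $s(\pi)=0$. Optimality of each column in (4) then gives $\|K_j\|\le C\|\Delta\|_{\rm op}\to0$. $\square$

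## 3 A REVERSIBLE CHAIN

A stationary scalar Gaussian autoregression has the same law forward and backward (Weiss, 1975). We build a chain whose reversal is almost free in least squares and strictly cheaper in $\ell_1$ norm.

**The cell.** Let $\nu=625/404$. Comparing coefficients verifies the identity
$$\begin{aligned}&\tfrac{u^2}{\nu}+\big(v-\tfrac{11}{25}u\big)^2+\big(w-\tfrac25u-\tfrac4{15}v\big)^2+\big(y-\tfrac15v-\tfrac12w\big)^2\\={}&\tfrac{y^2}{\nu}+\big(w-\tfrac{14}{25}y\big)^2+\big(v-\tfrac15y-\tfrac3{10}w\big)^2+\big(u-\tfrac25w-\tfrac13v\big)^2 .\end{aligned}\tag{5}$$
A *cell* is the graph on $u,v,w,y$ with the five weights on the first line. If $u$ has variance $\nu$, each line is $-2\log$ of the joint density, up to a constant. Therefore $y$ also has variance $\nu$, and the regressions in the order $y,w,v,u$ are those on the second line, with unit residual variances.

The forward weights sum to $271/150$ and the backward weights to $269/150$. Reversing a cell saves $1/75$ in $\ell_1$ norm.

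**The chain.** Fix the absolute constants
$$b=10^{-5},\qquad \nu_b=\frac1{1-b^2},\qquad\gamma=\phi\Big(\frac1{1+b^2/4}\Big),\qquad r=\lceil16/\gamma\rceil .$$
A *ramp* is a path of $r$ edges along which the node variances $a_0,\dots,a_r$ are equally spaced. Its weights are $\sqrt{(a_{i+1}-1)/a_i}$.

For large $n$, let $k=\lfloor(n-3r-1)/6\rfloor$. Concatenate the following pieces, each starting at the last node of the previous one, and number the nodes $1,\dots,n$ along the way:

1. a ramp from variance $1$ to $\nu$;
2. $k$ cells, whose $3k$ nodes of types $u,v,w$ form the set $U$;
3. a ramp from $\nu$ to $\nu_b$, ending at node $p$;
4. a path from $p$ to $n-r$ with all weights $b$, containing $V=\{p+1,\dots,p+3k\}$;
5. a ramp from $\nu_b$ to $1+1/r$.

From now on $B$ denotes this chain. Each pair $i\to i+1$ is an edge, and all other edges have the form $i\to i+2$. Row sums of $B$ are at most $0.84$ and column sums at most $0.74$, so $\|B\|_{\rm op}\le\sqrt{0.84\cdot0.74}<4/5$. Hence $B\in\mathcal B_n(\beta)$ for an absolute constant $\beta>0$. The same bounds show that the column sums of $M$ are at most $4$ and those of $\Sigma$ at most $25$.

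Let $\pi_i=(i,i-1,\dots,1,i+1,\dots,n)$. The two rivals of the true order are $\pi_p$ and $\pi_n$. Both reverse every cell. The first puts $U$ before $V$, and the second puts $V$ before $U$.

**Lemma 3.1.** *For $\pi\in\{\pi_p,\pi_n\}$, we have $B^\pi\ge0$ and $\|B^\pi\|_1\le\|B\|_1-k/75+3r$. At most $3r+1$ of the $\sigma_j$ differ from one. Moreover $P_{\pi_n}\le\gamma/4$ and $P_{\pi_p}\le10^{-5}$.*

**Proof.** By the Markov property, each cell and each edge outside the cells can be reversed separately. Cells are handled by (5). A reversed edge of piece 4 has weight $b$ and residual variance one. A reversed ramp edge has weight in $(0,1)$ and residual variance $a_i/a_{i+1}\in[1-1/r,1+1/r]$. The first node of $\pi_n$ has variance $1+1/r$, and that of $\pi_p$ has variance $\nu_b$.

Since $\phi(x)\le(x-1)^2$ for $x\ge1/2$, we get $P_{\pi_n}\le4/r$ and $P_{\pi_p}\le2/r+(\nu_b-1)^2$. $\square$

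Let $f(\pi)$ be the fraction of pairs in $U\times V$ whose $V$-node comes first in $\pi$. The next lemma shows that cutting the chain to move $V$ forward costs more than reversing all of it.

**Lemma 3.2.** *If $P_\pi<\gamma$, then $f(\pi)\le2s(\pi)/(3k)$.*

**Proof.** Write $s=s(\pi)$. We may assume $2s<3k$. Consider the edges $i\to i+1$ from the first node of $U$ to the last node of $V$. Their weights are at least $b/2$.

Suppose that two consecutive edges $j-2\to j-1\to j$ point forward in $\pi$ and the next one points backward. Then
$$\sigma_j^2\le\operatorname{Var}(x_j\mid x_{j-2},x_{j-1},x_{j+1})=\frac1{1+B_{j,j+1}^2},$$
which gives $P_\pi\ge\gamma$. So after two consecutive forward edges, all later edges of this path point forward.

One of the first $s+1$ disjoint pairs of consecutive edges has no backward edge. Therefore only the first $2s$ nodes of $U$ can follow a node of $V$. $\square$

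We also need a uniform version of the decay estimate for inverses of band matrices (Demko et al., 1984).

**Lemma 3.3.** *For every $\pi$, both $\Sigma_{ij}$ and $|B^\pi_{ij}|$ are at most $Ce^{-c|i-j|}$.*

**Proof.** The matrix $\Theta=\Sigma^{-1}$ has bandwidth two and spectrum in $[1/25,4]$. For any set $T$,
$$(\Theta_{TT})^{-1}=\tfrac14\sum_{l\ge0}(I-\Theta_{TT}/4)^l .$$
The $l$th power has operator norm at most $0.99^l$ and vanishes where $|i-j|>2l$. So the entries of this inverse decay exponentially. Taking all nodes for $T$ bounds $\Sigma$. Taking $T=S_j^c$ bounds $B^\pi$, because $\mathbb E[x_T\mid x_{S_j}]=-(\Theta_{TT})^{-1}\Theta_{TS_j}x_{S_j}$. $\square$

## 4 LOWER BOUNDS

### 4.1 Large Penalties

A penalty large enough to suppress noise also rewards reversing the cells.

**Theorem 4.1.** *There is an absolute constant $C_0$ such that, for the chain $B$ and $m\ge\log n$, the following holds with high probability. For all*
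$$\lambda\ge C_0\max\big(\sqrt{\log n/m},\,1/n\big),$$
*every solution of (2) misses at least $10^{-12}n$ true edges. For those $\lambda$ that are also at most $10^{-4}$, the same holds without the sign constraint.*

**Proof.** Let $\eta=\|\hat\Sigma-\Sigma\|_\infty\le16\|\Delta\|_\infty$. By (3), we may assume that $\lambda n\ge1000$ and that $\lambda/\eta$ exceeds any fixed constant. Let $W$ be a solution, compatible with $\pi$. Its $j$th column minimizes the convex function
$$(e_j-w)^T\hat\Sigma(e_j-w)+\lambda\|w\|_1$$
over $w\ge0$ supported on $S_j$.

*Step 1: the columns are bounded.* Add the constraint $\|w\|_1\le26$, and let $w$ be any minimizer. If $w_i>0$, the $i$th partial derivative is at most zero, so
$$w_i\le(\Sigma w)_i\le\Sigma_{ij}+27\eta-\lambda/2\le\Sigma_{ij}-\lambda/4 .$$
Thus $\|w\|_1\le25$. By convexity, the added constraint does not change the set of minimizers. Hence $W_{ij}\le(\Sigma_{ij}-\lambda/4)_+$.

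Along piece 4 we have $\Sigma_{i,i+1}=b\nu_b$. If $\lambda>10^{-4}$, all these edges are missed, and there are at least $3k$ of them. Assume from now on that $\lambda\le10^{-4}$.

Without the sign constraint, compare the optimal column $w$ with $\bar w=B^\pi e_j$, which has $\|\bar w\|_1\le C$ by Lemma 3.3. On $S_j$ the vector $\Sigma(e_j-\bar w)$ vanishes, so the entries of $\hat\Sigma(e_j-\bar w)$ there are at most $C\eta\le\lambda/4$ in absolute value. Convexity of the loss gives $\|w\|_1\le\|\bar w\|_1+\frac12\|w-\bar w\|_1$. So $\|w\|_1\le C$ in this case too.

*Step 2: a lower bound on the objective.* Let $H=W-B$, and let $H_0$ be its restriction to the at most $2n$ true edges. By Step 1, replacing $\hat\Sigma$ by $\Sigma$ changes the difference between the losses of $W$ and $B$ by at most $C\eta\|H\|_1\le\lambda\|H\|_1$. Also,
$$\|W\|_1-\|B\|_1\ge\|H\|_1-2\|H_0\|_1,\qquad \|H_0\|_1\le3\sqrt n\,\|MH\| .$$
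Lemma 2.1 now gives
$$F_\lambda(W)-F_\lambda(B)\ge P(W)-6\lambda\sqrt n\Big(\sqrt{P(W)}+10\sqrt{s(\pi)}\Big)\ge-9\lambda^2n-60\lambda\sqrt{n\,s(\pi)} .$$

*Step 3: comparison with the reversed chain.* Let $B'=B^{\pi_n}$, with residual variances $\sigma_j^2$. Since
$$(I-B)(I-B)^T=\Sigma^{-1}=(I-B')D^{-2}(I-B')^T,$$
the loss of $B'$ minus that of $B$ equals $\frac1m\sum_j(1-\sigma_j^{-2})\|X(I-B')e_j\|^2$. This sum has at most $3r+1$ nonzero terms, so it is at most $P_{\pi_n}+C\eta$. By Lemma 3.1 and $k/n\to1/6$, for large $n$,
$$F_\lambda(B')-F_\lambda(B)\le1-\lambda n/500\le-\lambda n/1000 .$$
Optimality of $W$ gives $60\sqrt{s(\pi)/n}\ge10^{-3}-9\lambda\ge10^{-4}$, which proves the claim. $\square$

### 4.2 Overfitting Under a Sign Constraint

When $\lambda$ is small, each node fits noise using its predecessors. Without a sign constraint or a penalty, the expected gain is proportional to the number of predecessors. With the sign constraint, it also depends on their correlations, and this biases the order. We measure the gain by
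$$G_t(z,S)=\max\big\{2\langle z,h\rangle-h^T\Sigma h-t\mathbf 1^Th:\ h\ge0,\ \operatorname{supp}h\subset S\big\},\qquad t=\lambda\sqrt m .$$
This quantity is non-negative, nondecreasing in $S$ and nonincreasing in $t$.

**Lemma 4.2.** *The maximizer satisfies $h_i\le|z_i|$ for all $i$. Moreover:*

*(a) $G_t(z,S)-G_t(z',S)\le2\|z_S\|\,\|z-z'\|$;*

*(b) for disjoint sets $J_1,\dots,J_l$,*
$$0\le\sum_aG_t(z,J_a)-G_t\Big(z,\bigcup_aJ_a\Big)\le\sum_{a\ne a'}\ \sum_{i\in J_a,\,i'\in J_{a'}}\Sigma_{ii'}|z_iz_{i'}|;$$

*(c) $G_t(z,S)\le\sum_{i\in S}(z_i)_+^2/\Sigma_{ii}\le\|z_S\|^2$.*

**Proof.** If $h_i>0$, then $h_i\le(\Sigma h)_i=z_i-t/2$. For (a), use the maximizer for $z$ in the problem for $z'$. The first inequality in (b) holds because all cross terms in $h^T\Sigma h$ are non-negative. For the second, use the sum of the separate maximizers. Part (c) is (b) applied to singletons. $\square$

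Let $L$ be a multiple of three. Cut $U$ and $V$ into consecutive *windows* of $L$ nodes, starting at their first nodes and discarding the remainders. All windows of $U$ have the same covariance, and so do all windows of $V$.

For $z\sim N(0,\Sigma)$, let $\rho_U(t)$ and $\rho_V(t)$ be the values of $\mathbb EG_t(z,J)/L$ on a window $J$ of each kind. Both lie in $[0,1/2]$ by part (c). Put
$$\rho_t(S)=\rho_U(t)|S\cap U|+\rho_V(t)|S\cap V|,\qquad\Phi_t(\pi)=\frac1m\sum_j\rho_t(S_j).$$

**Lemma 4.3.** *For every such $L$ and $0\le t\le1/25$, we have $\rho_V(t)-\rho_U(t)\ge1/50$.*

**Proof.** Write $z=M^Tg$ with $g$ standard Gaussian. Then $G_0(z,S)$ is the squared length of the projection of $g$ on the cone generated by the columns of $M$ indexed by $S$. Its mean is the statistical dimension of that cone (Amelunxen et al., 2014). This is $1/2$ for a ray and $1/2+\vartheta/\pi$ for a planar cone of angle $\vartheta$.

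The nodes $u,v$ of a cell have correlation $11/\sqrt{525}>0.48$, so their cone has statistical dimension at most $1-0.48/\pi<0.85$. By Lemma 4.2(b), $\rho_U(t)\le(0.85+0.5)/3=0.45$.

On a window of $V$, the covariance has entries $\nu_bb^{|i-i'|}$ and operator norm at most $\nu_b(1+b)/(1-b)$. Taking $h=z_+$ on the window gives $\rho_V(t)\ge1-0.501-0.4t\ge0.48$. $\square$

The next proposition says that $\Phi_t(\pi)$ approximates the total gain from fitting noise. Its proof is in the supplementary material.

**Proposition 4.4.** *Fix $\theta,\delta>0$. There are $L$ and $\varepsilon>0$ such that, if $\theta n^2\le m\le n^2$, the following hold with high probability, simultaneously for all $t=\lambda\sqrt m\in[0,\log n]$.*

*(i) For each $\pi\in\{\pi_p,\pi_n\}$, some compatible $W\ge0$ satisfies*
$$F_\lambda(W)-F_\lambda(B)\le P_\pi-\Phi_t(\pi)-t/500+\delta .$$

*(ii) For every $\pi$ with $s(\pi)\le\varepsilon n$, every compatible $W\ge0$ satisfies*
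$$F_\lambda(W)-F_\lambda(B)\ge\tfrac12P_\pi-\Phi_t(\pi)-\delta(1+t).$$

### 4.3 All Penalties

**Theorem 4.5.** *Let $B\in\mathcal B_n(\beta)$ be the chain of Section 3. For every $\theta\in(0,1]$ there is $\varepsilon>0$ with the following property. If $\theta n^2\le m\le n^2$, then with high probability, simultaneously for all $\lambda\ge0$, every solution of (2) misses at least $\varepsilon n$ true edges.*

**Proof.** Apply Proposition 4.4 with $\delta=\gamma/20<10^{-6}$, and decrease $\varepsilon$ so that $\varepsilon\le10^{-12}$. For large $n$, Theorem 4.1 covers $t\ge\log n$. Suppose that $t\le\log n$ and that some solution is compatible with an order $\pi$ having $s(\pi)\le\varepsilon n$.

View $\Phi_t$ as a sum over pairs of nodes. Pairs inside $U$ or inside $V$ contribute the same amount in every order. The $O(n)$ pairs involving a node outside $U\cup V$ contribute $o(1)$. Hence, uniformly in the orders and in $t$,
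$$\Phi_t(\pi')-\Phi_t(\pi)=d_t\big(f(\pi')-f(\pi)\big)+o(1),\qquad d_t=\frac{9k^2}m\big(\rho_V(t)-\rho_U(t)\big).$$
By optimality and Proposition 4.4, both $\pi'=\pi_p$ and $\pi'=\pi_n$ satisfy
$$\tfrac12P_\pi+d_t\big(f(\pi')-f(\pi)\big)+t/500\le P_{\pi'}+\delta(3+t). \tag{6}$$

*Case $t\ge1/25$.* Since $f(\pi_p)=0$ and $f(\pi_n)=1$, one of the two rivals makes the second term of (6) non-negative. Lemma 3.1 then gives $t/500\le10^{-5}+\delta(3+t)$, which is false.

*Case $t<1/25$.* Lemma 4.3 gives $d_t\ge1/250$ for large $n$. With $\pi'=\pi_n$, (6) yields
$$\tfrac12P_\pi+\frac{1-f(\pi)}{250}\le\frac\gamma4+4\delta<\frac\gamma2 .$$
Thus $P_\pi<\gamma$, and Lemma 3.2 gives $f(\pi)\le1/2$. The same display then gives $1/500<\gamma/2$, which is false.

So every order compatible with a solution has more than $\varepsilon n$ backward edges, and the solution misses all of them. $\square$

**Corollary 4.6.** *For all large $m$ and all $n\ge\sqrt m$, there is a model in $\mathcal B_n(\beta)$ with the following property. With probability tending to one as $m\to\infty$, uniformly in $n$, every solution of (2), for every $\lambda\ge0$, misses a true edge.*

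**Proof.** Put the chain on the first $n'=\lceil\sqrt m\rceil$ nodes, and continue it to node $n$ by a path with weights $1/2$. A solution that misses no edge contains the path $1\to\dots\to n$, so it is upper triangular.

Its leading $n'\times n'$ block can be replaced by any non-negative DAG without creating a cycle. The objective is a sum over columns, so this block solves (2) for the first $n'$ variables. Theorem 4.5 with $\theta=1/2$ shows that the block misses an edge, a contradiction. $\square$

## 5 CONCLUSION AND FUTURE WORK

On $\mathcal B_n(\beta)$, for a small absolute constant $\beta$, the thresholded solution of (2) has worst-case sample complexity $\Theta(n^2)$ under the best tuning. A penalty well above $1/n$ favors the orientation with the smaller $\ell_1$ norm. A much smaller penalty lets the sign constraint favor orders that begin with weakly correlated variables. On our example no value of $\lambda$ avoids both effects, so a better solver for (2) cannot give high-dimensional recovery on this class.

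It remains open whether (1) with a moderate $\mu$ does better than (2). Our argument relies on forbidding long cycles, which the soft penalty barely charges. It would also be useful to have an example with realistic constants.

## SUPPLEMENTARY MATERIAL

Throughout, $B$ is the chain and $\theta n^2\le m\le n^2$.

### A Additivity of the Gain

Define
$$Y(z)=\sup_{t\ge0,\ S}|G_t(z,S)-\rho_t(S)|,$$
where $S$ ranges over unions of at most $\varepsilon n+1$ intervals of $\{1,\dots,n\}$. For a vector $q$, put $\zeta(q)=\sqrt m\,M^T\Delta q$.

**Lemma A.1.** *For every $\delta'>0$ there is $L$ such that, for all small enough $\varepsilon$, all large $n$ and every deterministic unit vector $q$,*
$$\mathbb E\big(Y(\zeta(q))-\delta'n\big)_+\le C\sqrt n .$$

**Proof.** We first treat $z\sim N(0,\Sigma)$. We use the Gaussian Poincaré inequality, which gives $\operatorname{Var}\psi(z)\le25\,\mathbb E\|\nabla\psi(z)\|^2$ for locally Lipschitz $\psi$.

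*One window.* By Lemma 4.2(a), $\operatorname{Var}G_t(z,J)\le CL$ for each window $J$. The mean of $G_t(z,J)$ decreases continuously in $t$, from at most $L/2$ to zero. Divide $[0,\infty]$ into $\lceil L^{1/4}\rceil$ intervals on each of which it drops by at most $L^{3/4}$. The variance bound at the endpoints and monotonicity in $t$ give
$$\mathbb E\sup_t|G_t(z,J)-\mathbb EG_t(z,J)|\le CL^{3/4}. \tag{7}$$

*Unions of intervals.* Let $S^-$ be the union of the windows contained in $S$. Each interval of $S$ meets at most two windows partially, and only a bounded number of nodes lie in no window. So $|S\setminus S^-|\le3L\varepsilon n$ for large $n$. We pass from $G_t(z,S)$ to $\rho_t(S)$ in four steps, with error bounds that depend on neither $S$ nor $t$.

1. Replace $S$ by $S^-$. By Lemma 4.2(b,c) and Cauchy–Schwarz, the error is at most $(3L\varepsilon n\sum_iz_i^4)^{1/2}$. Its mean is at most $Cn\sqrt{L\varepsilon}$.
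2. Split $S^-$ into windows. By Lemma 4.2(b), the error is at most $\sum\Sigma_{ii'}|z_iz_{i'}|$, summed over all $i,i'$ in different windows. By Lemma 3.3, its mean is at most $Cn/L$.
3. Replace the gain of each window by its mean. By (7), summed over all windows, the error has mean at most $CnL^{-1/4}$.
4. Replace $\rho_t(S^-)$ by $\rho_t(S)$. The error is at most $3L\varepsilon n$.

Choosing $L$ large and then $\varepsilon$ small gives $\mathbb EY(z)\le\delta'n$. By Lemma 4.2(a), $\|\nabla Y(z)\|\le2\|z\|$ almost everywhere, so $\operatorname{Var}Y(z)\le Cn$. This proves the bound with $z$ in place of $\zeta(q)$.

*Coupling.* We can write
$$\sqrt m\,\Delta q=\frac{\|Eq\|^2-m}{\sqrt m}\,q+\frac{\|Eq\|}{\sqrt m}\,g_\perp,$$
where $g_\perp$ is standard Gaussian on $q^\perp$ and independent of $Eq$. Let $g=g_\perp+g_0q$, with an independent $g_0\sim N(0,1)$. Then $\mathbb E\|\sqrt m\Delta q-g\|^2\le3+2n/m$.

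So $z=M^Tg$ has law $N(0,\Sigma)$ and $\mathbb E\|\zeta(q)-z\|^2\le C$. Lemma 4.2(a) and Cauchy–Schwarz give $\mathbb E|Y(\zeta(q))-Y(z)|\le C\sqrt n$. $\square$

### B Proof of Proposition 4.4

Apply Lemma A.1 with $\delta'=\theta\delta/4$. Consider three deterministic orthonormal bases $(q_j)$: the coordinate basis, and the columns of $Q$ for $\pi_p$ and for $\pi_n$. By Markov's inequality, with high probability each of them satisfies
$$\frac1m\sum_jY(\zeta(q_j))\le\frac\delta2 . \tag{8}$$
We work on this event and on (3). In particular, $\|\Delta\|_{\rm op}\le Cn^{-1/2}$ and $\|\Delta\|\le C$. All $o(1)$ terms below are uniform in $\pi$, $W$ and $t\le\log n$.

**Proof of (i).** If $\sigma_j=1$, let $\sqrt mK_j$ be the maximizer defining $G_t(\zeta(Qe_j),S_j)$. For the at most $3r+1$ other columns, let $K_j=0$. Then $W=B^\pi+K$ is non-negative and compatible with $\pi$.

By Lemma 4.2, $\|K\|\le\|M^T\Delta Q\|\le C$. So replacing $\hat\Sigma$ by $\Sigma$ in (4) costs $o(1)$. Each $S_j$ is an interval, so (8) shows that the sum in (4) is at least $\Phi_t(\pi)-\delta/2-o(1)$. The omitted columns account for $O(n/m)$ of this error.

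By Lemma 3.1, the second term of (4) is $o(1)$, and the third is at most $-\lambda k/75+3r\lambda\le-t/500$ for large $n$. This proves (i).

**Proof of (ii).** Let $s(\pi)\le\varepsilon n$. Lemma 2.1 applied to $B^\pi$ gives
$$R:=\|QD-I\|=\|M(B^\pi-B)\|\le\sqrt{P_\pi}+10\sqrt{\varepsilon n}.$$
We bound the last three terms of (4) in turn.

*The diagonal term.* We have $\|Q-I\|\le R+C\sqrt{P_\pi}$. The diagonal of $Q^T\Delta Q$ has Euclidean norm at most $\sqrt n\|\Delta\|_\infty+2\|\Delta\|_{\rm op}\|Q-I\|$. Therefore
$$|\langle Q^T\Delta Q,D^2-I\rangle|\le C\sqrt{P_\pi}\Big(o(1)+\sqrt{P_\pi/n}+\sqrt\varepsilon\Big)\le\tfrac1{10}P_\pi+C\varepsilon+o(1). \tag{9}$$

*The penalty term.* Let $l=\lceil\varepsilon^{-1/2}\rceil$. Use Cauchy–Schwarz on the entries with $|i-j|\le l$, and Lemma 3.3 on the others. Since $\lambda\le Ct/n$,
$$\lambda\|B^\pi-B\|_1\le Ct\big(R\sqrt{l/n}+e^{-cl}\big)\le\tfrac1{10}P_\pi+Ct\varepsilon^{1/4}+o(1). \tag{10}$$

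*The sum.* Fix $j$, and put $h=\sqrt mK_j$ and $a=1-2\sqrt\varepsilon$. Define
$$\psi(h)=2\langle\zeta(e_j),h\rangle-h^T\Sigma h-t\mathbf 1^Th,\qquad \tau_j=\zeta\big((QD-I)e_j\big).$$
For large $n$ we have $\hat\Sigma\succeq(1-\sqrt\varepsilon)\Sigma$. Also $2\langle\tau_j,h\rangle\le\sqrt\varepsilon\,h^T\Sigma h+4\|\tau_j\|^2/\sqrt\varepsilon$. So the $j$th bracket in (4) is at most
$$\frac{\psi(ah)}{am}+\frac{4\|\tau_j\|^2}{m\sqrt\varepsilon}.$$
Summed over $j$, the second terms equal
$$\frac4{\sqrt\varepsilon}\|M^T\Delta(QD-I)\|^2\le\frac{CR^2}{n\sqrt\varepsilon}\le\tfrac1{10}P_\pi+C\sqrt\varepsilon. \tag{11}$$

It remains to bound $\psi(ah)$, where $h$ may have negative entries. Let $h^*$ be the maximizer defining $G_t(\zeta(e_j),S_j)$, and let
$$\omega=\zeta(e_j)-\tfrac t2\mathbf 1-\Sigma h^*.$$
Optimality gives $\omega_i\le0$ and $\omega_ih_i^*=0$ for $i\in S_j$. By (3), Lemma 4.2 and the column sums of $M$ and $\Sigma$, we have $\|\omega\|_\infty\le C\log n$. Since $\Sigma\succeq I/4$,
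$$\psi(ah)\le G_t(\zeta(e_j),S_j)+\sum_{i\in S_j}\Big[2\omega_i(ah_i-h_i^*)-\tfrac14(ah_i-h_i^*)^2\Big].$$

If $|i-j|\le\log^2n$, the summand is at most $4\omega_i^2$. Otherwise, $W\ge0$ and Lemma 3.3 give $h_i\ge-\sqrt m|B^\pi_{ij}|\ge-1/n$ for large $n$, so the summand is at most $2|\omega_i|/n$. Hence
$$\psi(ah)\le G_t(\zeta(e_j),S_j)+C\log^4n .$$

If a maximal interval of $S_j$ starts at a node $i+1>1$, then the edge $i\to i+1$ points backward in $\pi$. So $S_j$ is a union of at most $\varepsilon n+1$ intervals, and (8) applies. Lemma 4.2(c) also gives $\frac1m\sum_jG_t(\zeta(e_j),S_j)\le\|M^T\Delta\|^2\le C$, so the factor $1/a$ costs at most $C\sqrt\varepsilon$. Together with (11), this shows that the sum in (4) is at most
$$\Phi_t(\pi)+\tfrac\delta2+\tfrac1{10}P_\pi+C\sqrt\varepsilon+o(1).$$

Combining this bound with (9) and (10),
$$F_\lambda(W)-F_\lambda(B)\ge\tfrac7{10}P_\pi-\Phi_t(\pi)-\tfrac\delta2-C(1+t)\varepsilon^{1/4}-o(1).$$
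Choosing $\varepsilon$ small enough that $C\varepsilon^{1/4}\le\delta/4$ proves (ii). $\square$
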